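# Smoothed Reinforcement Learning with Linearly Realizable Optimal Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The most basic model of function approximation in reinforcement learning assumes that the optimal action-value function $Q^\star$ is linear in known features. In the worst case this is not enough. Learning can take exponentially many episodes, and efficient algorithms have relied on further structure, such as linear Bellman backups or a uniform gap between optimal and suboptimal actions.

We show that the finite-horizon problem is tractable in a smoothed analysis. Suppose that the features carry small random perturbations and that the parameters of different stages have comparable norms. Then greedy Monte Carlo regression, with no exploration or tuning, has regret polynomial in the problem parameters and polylogarithmic in the number of episodes, under arbitrary dynamics.

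More generally, we give a polynomial-time algorithm under a margin condition with any positive exponent and an $L^q$–$L^1$ norm equivalence with any $q>1$. This weakens both hypotheses of the closest earlier guarantee, and neither condition can be dropped. We also prove that our dependence on the ratio of the parameter norms is optimal up to logarithmic factors.

## 1 Introduction

In supervised learning, a linear regression function suffices for efficient learning. The corresponding hypothesis in reinforcement learning (RL) is that $Q^\star$ is linear in $d$ known features, and a series of lower bounds shows that it does not suffice. Weisz et al. (2021) proved that the number of samples can be exponential in the smaller of $d$ and the horizon $H$, even with a simulator. Weisz et al. (2022) obtained an exponential bound with few actions. Wang et al. (2021) showed that online learning remains exponentially hard when every suboptimal action has a constant gap. Kane et al. (2022) ruled out polynomial-time algorithms unless $\mathsf{NP}=\mathsf{RP}$, even for deterministic transitions.

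One response has been to assume that more objects are linear. Examples are the transitions (Jin et al., 2020), the optimal state values (Du et al., 2021), the values of all policies (Ke et al., 2026), and the Bellman backups of linear functions (Mhammedi et al., 2026; arXiv:2612.08768). Another has been to give the learner a simulator or resets, together with a gap (Du et al., 2020; Li et al., 2021) or a coverage condition (Mhammedi et al., 2024).

Much less is known when only $Q^\star$ is linear and the learner can only run episodes. Fully deterministic systems are learnable (Wen and Van Roy, 2013). For stochastic systems, the available algorithms need a uniform gap, together with either a low-variance condition on value functions (Du et al., 2019) or hypercontractive features (Wang et al., 2021). A uniform gap is restrictive. It fails whenever the optimal action changes across a connected state space on which the action values are continuous.

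These results leave two questions open. *Does the hardness of linear-$Q^\star$ RL survive small random perturbations of the instance? Can online learning be efficient without a gap?*

We study both in the spirit of smoothed analysis (Spielman and Teng, 2004). For $H=1$, perturbed or diverse features are known to make greedy algorithms succeed (Kannan et al., 2018; Bastani et al., 2021; Kim and Oh, 2024). There, smoothing simplifies a problem that is already tractable. For long horizons, we show that it changes the complexity from exponential to polynomial.

**Contributions.** Our first result concerns MDPs whose features carry fresh noise of radius $\rho$ and whose dynamics are otherwise arbitrary. Greedy least-squares policy iteration has regret $\mathsf{poly}(d,H,1/\rho)\cdot\log^2 T$ over $T$ episodes, for parameters of constant norm and up to $2^d$ actions (Theorem 1). If all stages share one parameter, its regret is at most $\mathsf{poly}(d,H,1/\rho)\cdot\sqrt T\log T$ whatever that parameter is. The guarantee tolerates inverse-polynomial misspecification.

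Our second result isolates the properties that matter, and covers instances that require exploration. A Tsybakov margin condition and a norm equivalence for the features suffice for polynomial-time learning (Theorem 2). The first condition is implied by the gap assumption of Wang et al. (2021), and the second by their hypercontractivity assumption. To our knowledge, this is the first polynomial-time guarantee for online linear-$Q^\star$ RL in stochastic systems that needs neither a gap nor structure on Bellman backups.

Finally, Theorem 3 shows that smoothing does not help when the parameter norms decay geometrically along the horizon and there are many actions. It also shows that two features of our upper bounds are unavoidable.

**Key challenges.** Perturbations make the feature covariance well conditioned, but that alone does not solve the problem. The regression targets at stage $h$ depend on the estimates at later stages. Because only $Q^\star$ is linear, errors in those estimates make the regression misspecified, and least squares can enlarge misspecification by a polynomial factor. Over $H$ stages this factor is raised to the power $H$. The hard instances of Theorem 3 have well-conditioned features and exhibit exactly this amplification.

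**Our techniques.** We regress on Monte Carlo returns, so later estimates affect the targets only through the actions they select. A parameter error $e$ changes the action only near a decision boundary, and a wrong action there costs $O(e)$. Under smoothing, such states have probability $O(e)$. The error passed to the preceding stage is therefore $O(e^2)$. A recursion $e\mapsto\nu+Me^2$ is stable once $\nu\lesssim 1/M$, regardless of the number of stages.

That margins make the loss of a plug-in rule superlinear in its error is classical (Audibert and Tsybakov, 2007). In RL, such effects have been used to sharpen convergence rates (Farahmand, 2011; Hu et al., 2021; Duan and Wainwright, 2024). Foster et al. (2025) use a related second-order effect to control error propagation in KL-regularized problems with resets. Block et al. (2023) use directional smoothness both to bound the mass near the boundaries of an affine classifier and to lower bound the covariance within its cells. We need the same two estimates for greedy policies.

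For Theorem 2, we combine the superlinear recursion with backward policy search (Bagnell et al., 2003), the distribution-shift tests of Du et al. (2019), and the uncertainty weighting of He et al. (2022).

## 2 Setting

We consider an episodic MDP with horizon $H$, an arbitrary measurable state space, and actions $[A]$, where $A\ge2$. At stage $h$ the learner sees the state $s_h$ and the features $\phi_h(s_h,a)\in\mathbb R^d$ of every action, where $d\ge 2$. It chooses $a_h$ and receives a random reward $r_h\in[-1,1]$. It cannot reset to an earlier state.

Write $G_h=\sum_{j\ge h}r_j$ for the return from stage $h$. Let $J(\pi)=\mathbb E^\pi G_1$, and let $J^\star$ be its maximum. The *gap* of an action is
$$\Delta_h(s,a)=\max_{a'}Q^\star_h(s,a')-Q^\star_h(s,a).$$
A learner that plays policies $\pi_1,\dots,\pi_T$ has regret $\mathrm{Reg}_T=\sum_{t\le T}(J^\star-J(\pi_t))$. Running times count arithmetic operations.

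**Assumption 1 (Realizability).** We have $\|\phi_h(s,a)\|\le1$, and there are unknown nonzero $\theta_1,\dots,\theta_H\in\mathbb R^d$ such that
$$|Q_h^\star(s,a)-\langle\theta_h,\phi_h(s,a)\rangle|\le\zeta\qquad\text{for all }h,s,a.$$

We take $\zeta=0$ unless stated otherwise. Put
$$b=\min_h\|\theta_h\|,\qquad B=\max_h\|\theta_h\|,\qquad \chi=B/b.$$
If the stages share a parameter, as in the lower bound of Weisz et al. (2021), then $\chi=1$.

**Smoothness.** Let $\mathbb P_h$ and $\mathbb E_h$ refer to the law of $s_h$ given an arbitrary preceding state and action, or to the initial law if $h=1$. Statements about $\mathbb P_h$ are required to hold for every preceding pair. Our main model is the multi-stage analogue of that of Kannan et al. (2018), with bounded noise.

**Definition 1.** An MDP is *$\rho$-perturbed* if, under every $\mathbb P_h$, the features $(\phi_h(s_h,a))_{a\in[A]}$ have the law of $(\mu_a+\rho\xi_a)_{a\in[A]}$. Here $(\mu_a)$ has an arbitrary joint law, and the $\xi_a$ are uniform on the unit ball, independent of each other and of $(\mu_a)$.

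As in the bandit model, realizability refers to the perturbed features. This does not restrict the underlying dynamics: every realizable instance, including every hard one, has a perturbed instance nearby.

**Proposition 1.** Take any exactly realizable MDP and add fresh noise $\rho\xi_a$ to its features, recording the noise in the state. Changing each reward by at most $2\rho B$ restores exact realizability with the same parameters.

The proof is in Appendix C. Our analysis uses only two consequences of perturbation. For a unit vector $u$, let $a_u(s)$ be the first maximizer of $a\mapsto\langle u,\phi_h(s,a)\rangle$. Let $\mathrm{gap}_u(s)$ be the difference between the two largest of these $A$ values.

**Assumption 2 ($\sigma$-smoothness).** For all $h$, all unit vectors $u,v$, and all $t>0$,
$$\mathbb P_h\big(|\langle v,\phi_h(s_h,a_u(s_h))\rangle|\le t\big)\le \frac t\sigma,\qquad \mathbb P_h\big(\mathrm{gap}_u(s_h)\le t\big)\le\frac t\sigma .$$

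Since the features are bounded, $\sigma\le1$. Following Block and Simchowitz (2022), a random vector $x$ is *$\sigma_{\rm dir}$-directionally smooth* if $\mathbb P(|\langle w,x\rangle-c|\le t)\le t/\sigma_{\rm dir}$ for all unit $w$, all real $c$, and all $t>0$.

**Lemma 1.** Assumption 2 holds in each of the following cases.

1. The MDP is $\rho$-perturbed, with $\sigma=\rho/(4dA^{2/d})$. In particular, we may take $\sigma=\rho/(16d)$ when $A\le2^d$.
2. Under every $\mathbb P_h$, the concatenation of the $A$ feature vectors is $\sigma_{\rm dir}$-directionally smooth, with $\sigma=\sigma_{\rm dir}/A^2$.

**Weaker assumptions.** Theorem 2 replaces smoothness by two conditions on the marginal law of $s_h$. Each is required for every stage $h$ and every deterministic Markov policy $\pi$.

**Assumption 3 (Margin).** There are $\alpha,\gamma>0$ such that, for all $t>0$,
$$\mathbb P^\pi\big(0<\Delta_h(s_h,a)\le t\text{ for some }a\big)\le(t/\gamma)^\alpha .$$

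**Assumption 4 (Norm equivalence).** There are $q\in(1,\infty)$ and $\kappa\ge1$ such that, for all $v\in\mathbb R^d$, the envelope $f_v=\max_a|\langle v,\phi_h(s_h,a)\rangle|$ satisfies
$$(\mathbb E^\pi f_v^q)^{1/q}\le\kappa\,\mathbb E^\pi f_v .$$

Assumption 4 is a small-ball condition in the sense of Mendelson (2015). It gives no lower bound on any covariance. For example, it holds with $\kappa=1$ when the initial state and the transitions are deterministic.

Assumption 2 implies both conditions, with $\alpha=1$, $\gamma=\sigma b$, $\kappa=2/\sigma$, and any $q$. For the second, note that $f_v\le\|v\|$ and $\mathbb E^\pi f_v\ge\sigma\|v\|/2$.

## 3 Algorithms and Guarantees

The *greedy rule* for a vector $\hat\theta$ is $a_u$ with $u=\hat\theta/\|\hat\theta\|$. If $\hat\theta=0$, we use any fixed unit vector $u$. Our first algorithm is least-squares policy iteration with Monte Carlo targets. Its batch size doubles once every $H$ epochs, and it has no tuning parameters.

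> **Algorithm 1: Greedy Monte Carlo regression**
>
> Set $\hat\theta_h^0=0$ for all $h$. For $\tau=0,1,2,\dots$:
>
> 1. Play $n_\tau=2^{\lfloor\tau/H\rfloor}$ episodes, using the greedy rule for $\hat\theta_h^\tau$ at each stage $h$.
> 2. For each $h$, let $\hat\theta_h^{\tau+1}$ minimize $\sum(\langle\theta,\phi_h(s_h,a_h)\rangle-G_h)^2$ over $\theta$, where the sum runs over the episodes of this epoch.

**Theorem 1 (Regret Bound).** Suppose that Assumptions 1 and 2 hold with $\zeta\le\sigma^3b/(800H^2)$. Fix $T\ge 1$ and $\delta\in(0,1)$, and let $L=\log(3dHT/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le C\left(\frac{dH^6BL}{\sigma^6b^2}+\frac{dH^4L^2}{\sigma^3b}\right)+4H\zeta T,$$
where $C$ is a universal constant. If $\zeta=0$, then on the same event
$$\mathrm{Reg}_T\le C\,\chi\,\sigma^{-3}H^{7/2}L\sqrt{dT}.$$

By Lemma 1, a $\rho$-perturbed MDP with a shared parameter and $A\le 2^d$ can therefore be learned to accuracy $\varepsilon$ from $\mathsf{poly}(d,H,1/\rho,1/\varepsilon)$ episodes. The running time has one further factor of $A$, for computing greedy actions.

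**Remark 1.** A learner cannot solve a worst-case instance by adding noise to the features itself, because doing so creates misspecification $\zeta=\rho B$. Appendix B shows that this level of misspecification is already exponentially hard, so some restriction on $\zeta$ is necessary.

### 3.1 Learning under Margin and Norm Equivalence

Under Assumptions 3 and 4, different policies may see different subspaces of features, so the learner must explore. Algorithm 2 keeps a list of *probes* for each stage. A probe is a policy that has reached unfamiliar features at that stage, together with a weight function on states. We write $\|x\|_\Lambda=(x^\top\Lambda x)^{1/2}$.

> **Algorithm 2: Monte Carlo regression with probes** (parameters $p,\lambda,n$)
>
> Set $\Lambda_h=\lambda I$ and $\mathcal P_h=\emptyset$ for all $h$. Repeat the following round, always using fresh episodes.
>
> 1. **Fit.** For $h=H,\dots,1$, do the following. For each $(\pi,w)\in\mathcal P_h$, play $n$ episodes that follow $\pi$ through stage $h$ and $\hat\pi$ afterwards. Let $\hat\theta_h$ minimize
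> $$\lambda\|\theta\|^2+\sum_{(\pi,w)\in\mathcal P_h}\frac1n\sum_{\text{its episodes}}w(s_h)^2\big(\langle\theta,\phi_h(s_h,a_h)\rangle-G_h\big)^2 .$$
> Let $\hat\pi_h$ be the greedy rule for $\hat\theta_h$.
> 2. **Test.** Let $\Pi$ consist of $\hat\pi$ and the policies played in step 1. Put $W_h(s)=\max_a\|\phi_h(s,a)\|_{\Lambda_h^{-1}}$. Play each $\pi\in\Pi$ for $n$ episodes. If, for every pair $(\pi,h)$, at most a fraction $p/2$ of these episodes have $W_h(s_h)>1$, return $\hat\pi$.
> 3. **Add a probe.** Otherwise pick a violating pair $(\pi,h)$. Let $\pi'$ agree with $\pi$, except that $\pi'_h(s)$ attains $W_h(s)$. Define
> $$w(s)=\frac{\mathbb I\{W_h(s)>1\}}{\max\{1,W_h(s)\}},\qquad x(s)=w(s)\,\phi_h(s,\pi_h'(s)).$$
> Store $(\pi',w)$ in $\mathcal P_h$, where it stays fixed. Add to $\Lambda_h$ the average of $x(s_h)x(s_h)^\top$ over the test episodes of $\pi$.

**Theorem 2 (Learning without a Gap).** Suppose that Assumptions 1, 3 and 4 hold with $\zeta=0$, and that $\alpha,\gamma,q,\kappa$ and a bound $B$ on the parameter norms are known. Put
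$$\beta=\frac{\alpha(q-1)}{q+\alpha},\qquad p=(2\kappa)^{-q/(q-1)}.$$
With the parameters given in Appendix E, Algorithm 2 returns a policy with $J(\hat\pi)\ge J^\star-\varepsilon$, with probability at least $1-\delta$. The number of episodes is
$$\widetilde O\left(\Big(\frac{dH}{p}\Big)^4\left[1+\frac{\kappa^2}{\gamma^2}\Big(\frac{\kappa dH}{p}\Big)^{2/\beta}+\kappa^2\Big(\frac{H}{\varepsilon\gamma^\beta}\Big)^{2/(1+\beta)}\right]\right).$$
Here $\alpha$ and $q$ are treated as constants, and $\widetilde O$ hides polylogarithmic factors in the other parameters, including $B$ and $1/\delta$. The running time is polynomial in $A$ and the number of episodes.

**Remark 2.** Wang et al. (2021) assume that all nonzero gaps are at least $\Delta_{\min}$, and that
$$\mathbb E^\pi\langle v,\phi_h(s_h,a_h)\rangle^4\le C_{\rm hyp}\big(\mathbb E^\pi\langle v,\phi_h(s_h,a_h)\rangle^2\big)^2\qquad\text{for all }\pi,h,v.$$
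The first condition gives Assumption 3 with $\gamma=\Delta_{\min}$ and any $\alpha$. Apply the second to the policy that attains $f_v$ at stage $h$, and use $\|f_v\|_2\le\|f_v\|_1^{1/3}\|f_v\|_4^{2/3}$. This gives Assumption 4 with $q=2$ and $\kappa=\sqrt{C_{\rm hyp}}$. Their lower bound with a constant gap shows that Assumption 4 cannot be removed.

Theorem 2 also applies when the noise enters through the state, so that all actions share it.

**Corollary 1 (Process Noise).** Suppose that the states lie in the unit ball of $\mathbb R^m$. Suppose that under every $\mathbb P_h$ we have $s_h=y+\rho\xi$, where $y$ has an arbitrary law and $\xi$ is independent and uniform on the unit ball. Let each $Q_h^\star(\cdot,a)$ be a polynomial of degree at most $k$, with coefficients bounded by $B_0\ge2$. Assume that any two of these polynomials at the same stage are either identical or at least $\Delta_{\rm sep}$ apart in supremum norm on the ball. Then, for fixed $k$, an $\varepsilon$-optimal policy can be learned with probability $1-\delta$ in time
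$$\mathsf{poly}\big(m,A,H,1/\rho,1/\Delta_{\rm sep},1/\varepsilon,\log(B_0/\delta)\big).$$

### 3.2 The Limits of Smoothing

Theorem 1 depends on the ratio $\chi$ of the parameter norms. The next result shows that it must.

**Theorem 3 (Lower Bound).** Let $K\ge2$ and $H\ge 1$, and let $d$ be large enough that $A=\lfloor\exp(d/(5000K^2))\rfloor\ge2$. There is a family of exactly realizable, $\frac1{32K}$-perturbed MDPs with $A$ actions and $\|\theta_h\|=K^{1-h}$, so that $\chi=K^{H-1}$, with the following property. For every learner and every $T\le\min\{\chi^2,A/(8H)\}$, there is a member of the family on which:

- with probability at least $3/4$, the learner plays no optimal action in $T$ episodes;
- $\mathbb E\,\mathrm{Reg}_T\ge T/5$.

Take $K=2$, let $d$ be a large multiple of $H$, and set $T=\chi^2$. Then $d$, $H$ and $1/\sigma$ are all logarithmic in $\chi$. Hence the powers of $\chi$ in the factors $B/b^2=\chi^2$ and $\chi\sqrt T$ of Theorem 1 cannot be lowered. The same instances satisfy Assumption 4 with $\kappa=O(d)$, so Assumption 3 cannot be removed from Theorem 2.

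Appendix B derives two further consequences. The degree of the polynomial in Theorem 2 must grow like $1/\alpha$ as $\alpha\to0$. Also, discounted problems with many actions remain exponentially hard under smoothing.

## 4 Analysis

This section outlines the two upper bounds. Complete proofs are in Appendices D and E.

### 4.1 Quadratic Error Propagation

Let $e_h^\tau=\|\hat\theta_h^\tau-\theta_h\|$. The Monte Carlo target at stage $h$ has mean $Q_h^\star$ minus the expected gaps of the later actions. By the second half of Assumption 2, the expected gap at stage $j$ is $O((e_j^\tau)^2/(\sigma b))$. By the first half, regression multiplies this bias by $O(1/\sigma)$. When $\zeta=0$ we obtain
$$e_h^{\tau+1}\le\nu_\tau+M\max_{j>h}(e_j^\tau)^2,\qquad M=O\Big(\frac{H}{\sigma^2b}\Big),$$
where $\nu_\tau$ is the sampling error.

A quadratic recursion normally needs a good starting point. The finite horizon supplies one, because the regression at stage $H$ is unbiased under every policy. Once $\nu_\tau\lesssim1/M$, accuracy spreads backward by one stage per epoch and then persists. After $H$ such epochs, every error is $O(\nu_\tau)$. The regret per episode is then proportional to $1/n_\tau$, so each epoch contributes the same amount, and there are $O(H\log T)$ epochs.

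### 4.2 Exploration

Without well-conditioned features, we measure the error at stage $h$ in the norm $\|\cdot\|_{\Lambda_h}$. Each failed test increases some $\det\Lambda_h$ by a fixed factor, so the algorithm stops after few rounds.

In the last round, every tested policy sees familiar features with probability at least $1-p$. Norm equivalence then turns a parameter error $\eta$ into an $L^q$ bound of order $\kappa\eta$ on the prediction error, including on the unfamiliar states. The margin condition turns this into an expected gap of order $\eta^{1+\beta}$.

This bound holds only on average over states, and a small average bias could damage a regression if it fell on points of high leverage. The weights $w$ prevent this by capping the leverage of every sample. The error at the preceding stage is thus at most the sampling error plus $\mathsf{poly}\cdot\eta^{1+\beta}$. For inverse-polynomial $\eta$ this is at most $\eta$, so one accuracy level serves all stages.

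## 5 Discussion

Finite-horizon RL with a linear $Q^\star$ becomes statistically and computationally tractable under two anti-concentration conditions, and small perturbations supply both when the parameter norms are comparable. Several questions remain.

- What are the optimal powers of $H$ and $1/\sigma$ in Theorem 1? We have not tried to optimize them.
- Theorem 3 uses many actions. Can polynomial dependence on $A$ replace the dependence on $\chi$ in perturbed MDPs?
- Our perturbations are redrawn at every visit. What is the complexity if each state is perturbed only once?
- For which nonlinear function classes does the same superlinear recursion yield efficient algorithms?

## Appendix A: General Tools

**Performance difference** (Kakade and Langford, 2002). For every policy $\pi$, taken to be Markov in the second identity,
$$J^\star-J(\pi)=\mathbb E^\pi\sum_{h}\Delta_h(s_h,a_h),\qquad (Q_h^\star-Q_h^\pi)(s,a)=\mathbb E^\pi\Big[\sum_{j>h}\Delta_j(s_j,a_j)\,\Big|\,s_h=s,a_h=a\Big].\tag{A.1}$$

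**Matrix Chernoff** (Tropp, 2012). Let $x_1,\dots,x_n\in\mathbb R^d$ be i.i.d., with $\|x_i\|\le1$ and $\mathbb Ex_ix_i^\top\succeq\mu I$. Then
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_ix_ix_i^\top\Big)\le \frac{n\mu}2\Big)\le de^{-n\mu/8}.\tag{A.2}$$

**Vector averages.** Let $X_1,\dots,X_n$ be i.i.d. in a Euclidean space, with $\|X_i\|\le R$. With probability at least $1-\delta$,
$$\Big\|\frac1n\sum_iX_i-\mathbb EX_1\Big\|\le \frac{R\,\big(1+\sqrt{2\log(1/\delta)}\big)}{\sqrt n}.\tag{A.3}$$
This follows from McDiarmid's inequality, since the left side has mean at most $R/\sqrt n$.

**Remez inequality** (Brudnyi and Ganzburg, 1973). Let $\mathcal K\subset\mathbb R^m$ be a convex body, let $E\subset\mathcal K$ have positive volume, and let $g$ be a polynomial of degree at most $k$. Then
$$\sup_{\mathcal K}|g|\le\Big(\frac{4m\,\mathrm{vol}(\mathcal K)}{\mathrm{vol}(E)}\Big)^k\sup_E|g|.\tag{A.4}$$

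## Appendix B: Lower Bounds

### B.1 Proof of Theorem 3

Like Weisz et al. (2021), we hide one optimal action among nearly orthogonal directions and shrink the values geometrically. We also need to keep the perturbations from revealing that action. To do so, we pass the perturbed feature vector into the next state, whose value accounts for it exactly.

**Construction.** Let $\rho=1/(32K)$. Two independent uniform unit vectors have inner product larger than $\rho$ in absolute value with probability at most $2e^{-d\rho^2/2}$. By a union bound, there are unit vectors $v_1,\dots,v_A$ with $|\langle v_a,v_{a'}\rangle|\le\rho$ for $a\ne a'$.

Let $\psi(x)$ be $Kx$ clipped to $[-\frac18,\frac18]$. A state is a tuple $s=(y,\xi_1,\dots,\xi_A)$ of points in the unit ball. Its features are
$$\phi(s,a)=\Big(\tfrac12+\psi(\langle y,v_a\rangle)\Big)v_a+\rho\xi_a,$$
which have norm at most $41/64$. Initially $y=0$. After action $a$ in state $s$, the next value of $y$ is $\phi(s,a)$. The $\xi_a$ are drawn afresh, independently and uniformly, at every stage. The MDP is thus $\rho$-perturbed.

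The family is indexed by $a^\star\in[A]$, which affects only the rewards. Put $f(s,a)=\langle v_{a^\star},\phi(s,a)\rangle$. Then
$$f(s,a^\star)\ge\frac{23}{64},\qquad |f(s,a)|\le\frac1{16K}\le\frac1{32}\quad\text{for }a\ne a^\star.\tag{B.1}$$
Rewards take values in $\{-1,1\}$, with means
$$\bar r_h(s,a)=K^{1-h}f(s,a)-K^{-h}\Big(\tfrac12+\psi(f(s,a))\Big)\quad(h<H),\qquad \bar r_H(s,a)=K^{1-H}f(s,a).$$
These means lie in $[-1,1]$.

**Realizability.** By (B.1), the action $a^\star$ maximizes $f(s,\cdot)$ in every state. Since the noise is centered, the successor $s'$ of $(s,a)$ satisfies
$$\mathbb E\max_{a'}f(s',a')=\tfrac12+\psi(f(s,a)).$$
Backward induction gives $Q_h^\star=K^{1-h}f$, so $\theta_h=K^{1-h}v_{a^\star}$. Every action other than $a^\star$ has gap at least $0.3K^{1-h}$.

**Indistinguishability.** If $a\neq a^\star$, then (B.1) gives $\psi(f(s,a))=Kf(s,a)$. Hence $\bar r_h(s,a)=-K^{-h}/2$ for $h<H$, independently of $a^\star$.

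Let $\mathcal M_0$ have the same transitions, with mean rewards $-K^{-h}/2$ for $h<H$ and $0$ for $h=H$, for all actions. In $T$ episodes the learner plays at most $TH\le A/8$ actions. So there is an $a^\star$ for which the event $\mathcal E$ that $a^\star$ is played has probability at most $1/8$ in $\mathcal M_0$.

Let $\mathcal M'$ agree with $\mathcal M_0$ on the action $a^\star$, and with the true MDP on all other actions. The event $\mathcal E$ has the same probability in $\mathcal M'$ as in the true MDP, because the two agree until $a^\star$ is first played.

The models $\mathcal M'$ and $\mathcal M_0$ differ only in the last reward of each episode. Its mean is $0$ in $\mathcal M_0$, and is some $z$ with $|z|\le1/(32\chi)$ in $\mathcal M'$. The corresponding KL divergence is $-\frac12\log(1-z^2)\le z^2$. By the chain rule and Pinsker's inequality, the laws of the whole interaction differ in total variation by at most $\sqrt{T/(2048\chi^2)}\le1/8$.

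Therefore $\mathbb P(\mathcal E)\le1/4$ in the true MDP. By (A.1) and the gap at stage one, $\mathbb E\,\mathrm{Reg}_T\ge0.3\cdot\frac34T\ge T/5$. ∎

A $0.1$-optimal policy plays $a^\star$ at stage one with probability at least $2/3$. So no learner can output such a policy with probability $1/2$, on every member of the family, after $T-1$ episodes.

### B.2 Consequences

**The exponent in Theorem 2.** Fix $\alpha\le1$. Take $K=d^{1/4}$ and $H=1+\lfloor1/\alpha\rfloor$, with $d$ large. Modify the MDP so that, with probability $1-1/K$, the episode is spent in a dummy state with zero features and zero rewards.

Nonzero gaps now occur with probability $1/K$ and are at least $0.3K^{-1/\alpha}$. Hence Assumption 3 holds with $\gamma=0.3$. Assumption 4 holds for every $q$ with $\kappa=2K/\sigma=O(d^{3/2})$, where $\sigma=\rho/(16d)$.

Dummy episodes carry no information. Finding a $(0.1/K)$-optimal policy therefore takes $\Omega(\chi^2)=\Omega(d^{\lfloor1/\alpha\rfloor/2})$ episodes. For fixed $q$, the exponent $2/\beta$ in Theorem 2 is also of order $1/\alpha$.

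**Discounting.** Take $K=2$, discount factor $1/2$, and mean reward $f-\frac14-\frac12\psi(f)$ at every step. The bounded function $f$ solves the Bellman optimality equation, so $Q^\star=f$. This instance is perturbed, has a single unit parameter, and has gaps of at least $0.3$. Every action other than $a^\star$ has mean reward exactly $-1/4$. Hence $\Omega(A)=e^{\Omega(d)}$ steps are needed to find $a^\star$.

**Misspecification.** Take $K=2$ and replace the stage-$h$ features by $2^{1-h}\phi(s,a)+\rho'\xi_a'$. Here $\rho'\le1/4$, and the $\xi'_a$ are fresh uniform points of the unit ball that affect nothing else. The resulting MDP is $\rho'$-perturbed, and it satisfies Assumption 1 with $\theta_h=v_{a^\star}$ and $\zeta=\rho'$. A learner in the original MDP can generate these features itself, so the lower bound persists.

## Appendix C: Properties of Smoothness

### C.1 Proof of Proposition 1

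Let $\tilde Q_h((s,\xi),a)=\langle\theta_h,\phi_h(s,a)+\rho\xi_a\rangle$. Let $\tilde V_h=\max_a\tilde Q_h$ and $V_h^\star=\max_aQ_h^\star$, both taken to be zero at stage $H+1$. Add to the reward the amount
$$\rho\langle\theta_h,\xi_a\rangle-\mathbb E\big[\tilde V_{h+1}(s',\xi')-V_{h+1}^\star(s')\mid s,a\big].$$
Each of the two terms is at most $\rho B$ in absolute value. The Bellman equation for $Q^\star$ shows that $\tilde Q$ satisfies the Bellman optimality equation of the new MDP. ∎

The normalizations of Section 2 can be restored by dividing features and rewards by $1+\rho+2\rho B$. This leaves the parameters unchanged.

### C.2 Proof of Lemma 1

**Perturbed features.** Condition on $(\mu_a)$ and fix a unit vector $u$. Let $\mathcal C(z)$ be the set of points $x$ in the unit ball with $\langle u,x\rangle\ge z$, and let $F(z)$ be its relative volume. For $z<1$ we prove three estimates.

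First, if $z\ge0$, then $\mathcal C(z)$ lies in the ball of radius $\sqrt{1-z^2}$ around $zu$. Thus $F(z)\le(2(1-z))^{d/2}$, and this bound is trivial for $z<0$. It follows that
$$\min\{2,1-z\}\ge\tfrac12F(z)^{2/d}.\tag{C.1}$$

Second, for $t<1-z$, the homothety with center $u$ and ratio $1-t/(1-z)$ maps $\mathcal C(z)$ into $\mathcal C(z+t)$. Bernoulli's inequality and (C.1) give
$$F(z)-F(z+t)\le\frac{dt}{1-z}F(z)\le2dt\,F(z)^{1-2/d}.\tag{C.2}$$
The first inequality is trivial when $t\ge1-z$, so (C.2) holds for all $t>0$.

Third, $\mathcal C(z)$ contains a ball of diameter $\min\{2,1-z\}$, so its width in every direction is at least that number. If a convex body has width $\ell$ in a direction, its uniform measure has marginal density at most $d/\ell$ in that direction. This is because the body contains the two cones that join any cross-section to its extreme points. By (C.1), every slab $S$ of width $2t$ therefore satisfies
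$$\mathbb P(\xi_a\in\mathcal C(z)\cap S)\le4dt\,F(z)^{1-2/d}.\tag{C.3}$$

We now condition on all actions but one, as in Abernethy et al. (2015) and Kannan et al. (2018). Define
$$z_a=\frac1\rho\Big(\max_{a'\ne a}\langle u,\mu_{a'}+\rho\xi_{a'}\rangle-\langle u,\mu_a\rangle\Big),$$
which is independent of $\xi_a$. Up to null events, action $a$ is greedy exactly when $\xi_a\in\mathcal C(z_a)$. Hence $\sum_a\mathbb EF(z_a)=1$. Jensen's inequality gives
$$\sum_a\mathbb E\big[\mathbb I\{z_a<1\}F(z_a)^{1-2/d}\big]\le A^{2/d}.$$

Summing (C.3) over $a$, with $t/\rho$ in place of $t$, bounds the first probability in Assumption 2 by $4dA^{2/d}t/\rho$. The second probability equals $\sum_a\mathbb E[F(z_a)-F(z_a+t/\rho)]$, which (C.2) bounds by $2dA^{2/d}t/\rho$.

**Directionally smooth features.** A union bound over actions bounds the first probability by $At/\sigma_{\rm dir}$. For the second, apply directional smoothness to the unit vectors $(\mathbf e_a-\mathbf e_{a'})\otimes u/\sqrt2$ and take a union bound over pairs. This gives at most $A^2t/\sigma_{\rm dir}$. ∎

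### C.3 Proof of Corollary 1

Let $g$ be a nonzero polynomial of degree at most $k$, and let $\|g\|_\infty$ be its supremum norm on the unit ball. Condition on $y$, and let $\mathcal K$ be the ball of radius $\rho$ around $y$.

Apply (A.4) in one dimension, on the segment from $y$ to a maximizer of $|g|$. This gives $\|g\|_\infty\le(8/\rho)^k\sup_{\mathcal K}|g|$. Applying (A.4) again, on $\mathcal K$, gives
$$\mathbb P_h\big(|g(s_h)|\le t\|g\|_\infty\big)\le\frac{32m}{\rho}\,t^{1/k}.\tag{C.4}$$

Use as features $\mathbf e_a$ tensored with the vector of monomials of degree at most $k$, divided by $\binom{m+k}{k}^{1/2}$. Assumption 1 holds with $d=A\binom{m+k}k$ and $B\le dB_0$. The proof of Theorem 2 uses only this upper bound on the parameter norms.

Each envelope has the form $f_v=\max_a|g_a(s_h)|$. Apply (C.4) with $t=(\rho/(64m))^k$ to the $g_a$ of largest supremum norm. This gives $\mathbb E^\pi f_v\ge\frac t2\sup f_v$, so Assumption 4 holds with $q=2$ and $\kappa=2(64m/\rho)^k$.

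If $0<\Delta_h(s,a)\le t$, then two distinct polynomials $Q_h^\star(\cdot,a)$ and $Q_h^\star(\cdot,a')$ differ by at most $t$ at $s$. By (C.4) and a union bound, Assumption 3 holds with $\alpha=1/k$ and $\gamma=\Delta_{\rm sep}(\rho/(32mA^2))^k$. Theorem 2 completes the proof. ∎

## Appendix D: Proving Theorem 1

We first bound the cost of acting greedily with an inaccurate parameter.

**Lemma D.1.** Let $\hat a$ be the greedy rule for $\hat\theta$ at stage $h$, and let $e=\|\hat\theta-\theta_h\|$. Then
$$\mathbb E_h\Delta_h(s_h,\hat a(s_h))\le2\zeta+\frac{4e^2}{\sigma b}.$$

*Proof.* Let $u=\theta_h/\|\theta_h\|$ and $D(s)=\langle\theta_h,\phi_h(s,a_u(s))-\phi_h(s,\hat a(s))\rangle$. Assumption 1 gives $\Delta_h(s,\hat a(s))\le D(s)+2\zeta$. Since $\hat a$ is greedy for $\hat\theta$, we have $0\le D(s)\le2e$.

If $D(s)>0$, then $\mathrm{gap}_u(s)\le D(s)/\|\theta_h\|\le2e/b$. By Assumption 2 this event has probability at most $2e/(\sigma b)$. ∎

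Next we analyze one regression. Put
$$e_h^\tau=\|\hat\theta_h^\tau-\theta_h\|,\qquad \nu_\tau=\sqrt{\frac{12dH^2L}{\sigma^2n_\tau}},\qquad\zeta'=\frac{5H\zeta}\sigma,\qquad M=\frac{10H}{\sigma^2b}.$$

**Lemma D.2.** With probability at least $1-\delta$, the following holds for every $h$ and every epoch $\tau$ with $n_\tau\ge24L/\sigma^2$ that is completed within $T$ episodes:
$$e_h^{\tau+1}\le\nu_\tau+\zeta'+M\max_{j>h}(e_j^\tau)^2.\tag{D.1}$$
The maximum is zero when $h=H$.

*Proof.* Fix $\tau$ and $h$, and condition on the earlier epochs. The $n=n_\tau$ episodes are i.i.d. under a fixed policy $\pi$. Let $X\in\mathbb R^{n\times d}$ have their stage-$h$ feature vectors as rows.

For a unit vector $v$, Assumption 2 gives
$$\mathbb E^\pi\langle v,\phi_h(s_h,a_h)\rangle^2\ge\int_0^\sigma2t\,(1-t/\sigma)\,dt=\sigma^2/3.$$
By (A.2), we have $X^\top X\succeq(n\sigma^2/6)I$ except with probability $de^{-L}$. In that case, $X^+=(X^\top X)^{-1}X^\top$ has operator norm at most $\sqrt{6/(n\sigma^2)}$.

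Write the vector of returns as $X\theta_h+g+\omega$. The entries of $g$ are $Q_h^\pi(s_h,a_h)-\langle\theta_h,\phi_h(s_h,a_h)\rangle$, and those of $\omega$ are $G_h-Q_h^\pi(s_h,a_h)$. Then
$$\hat\theta_h^{\tau+1}-\theta_h=X^+g+X^+\omega.$$

*Bias.* By (A.1) and Lemma D.1,
$$\|g\|_\infty\le2H\zeta+\frac{4H}{\sigma b}\max_{j>h}(e_j^\tau)^2.$$
Hence $\|X^+g\|\le(\sqrt6/\sigma)\|g\|_\infty\le\zeta'+M\max_{j>h}(e_j^\tau)^2$.

*Noise.* Given the $n$ pairs $(s_h,a_h)$, the entries of $\omega$ are independent and centered, and each lies in an interval of length $2H$. By Hoeffding's inequality, each coordinate of $X^+\omega$ exceeds $\sqrt{12H^2L/(\sigma^2n)}$ in absolute value with probability at most $2e^{-L}$. So $\|X^+\omega\|\le\nu_\tau$ except with probability $2de^{-L}$.

A union bound over at most $HT$ pairs $(h,\tau)$ finishes the proof. ∎

*Proof of Theorem 1.* We work on the event of Lemma D.2.

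**Choice of the burn-in.** The hypothesis on $\zeta$ says that $\zeta'\le1/(16M)$. Let
$$n_\star=\frac{3072\,dH^2LM^2}{\sigma^2}=O\Big(\frac{dH^4L}{\sigma^6b^2}\Big),$$
so that $\nu_\tau\le1/(16M)$ whenever $n_\tau\ge n_\star$.

Since $|\langle\theta_h,\phi_h\rangle|\le H+\zeta$ always, Assumption 2 forces $\sigma b\le H+\zeta$, and hence $\sigma b\le2H$. Therefore $n_\star\ge24L/\sigma^2$, and (D.1) applies whenever $n_\tau\ge n_\star$.

Let $\tau_0$ be the first epoch with $n_{\tau_0}\ge n_\star$. It is a multiple of $H$, and $n_{\tau_0}<2n_\star$. Set $\eta_\tau=\nu_\tau+\zeta'$. Then $\eta_{\tau-1}^2\le2\eta_\tau^2$ for all $\tau\ge1$, and $8M\eta_\tau\le1$ for $\tau\ge\tau_0$.

**Stability.** We claim that
$$e_h^{\tau+1}\le2\eta_\tau\qquad\text{for every completed epoch }\tau\ge\tau_0+H-h.\tag{D.2}$$
For $h=H$ this follows from (D.1). Suppose it holds for all $j>h$, and let $\tau\ge\tau_0+H-h$. Then $e_j^\tau\le2\eta_{\tau-1}$ for all $j>h$. So (D.1) gives
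$$e_h^{\tau+1}\le\eta_\tau+4M\eta_{\tau-1}^2\le\eta_\tau+8M\eta_\tau^2\le2\eta_\tau,$$
which proves the claim by backward induction.

**Regret.** Fewer than $4Hn_\star$ episodes precede epoch $\tau_0+H$. By (A.1), each costs at most $H(2B+2\zeta)\le4HB$. Together they contribute $O(dH^6BL/(\sigma^6b^2))$.

For $\tau\ge\tau_0+H$, (D.2) gives $e_h^\tau\le2\eta_{\tau-1}$ at every stage. By (A.1) and Lemma D.1, an episode of epoch $\tau$ costs at most
$$2H\zeta+\frac{16H\eta_{\tau-1}^2}{\sigma b}\le2H\zeta+\frac{64H(\nu_\tau^2+\zeta'^2)}{\sigma b}\le4H\zeta+\frac{768\,dH^3L}{\sigma^3b\,n_\tau}.$$
The last step uses $\zeta'\le1/(16M)$. At most $H(1+\log_2T)$ such epochs begin within $T$ episodes. Summing proves the first bound.

If $\zeta=0$, the first bound is $O(dH^6L^2\chi^2/(\sigma^6B))$. We also have $\mathrm{Reg}_T\le2HBT$. The geometric mean of these two estimates is the second bound. ∎

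## Appendix E: Proving Theorem 2

### E.1 Parameters and Termination

For $\eta\in(0,1]$, define
$$\lambda=\min\Big\{1,\frac{\eta^2}{36B^2}\Big\},\qquad N=\frac{6d}p\log\frac{6d}{p\lambda},\qquad \ell=8\kappa\eta\Big(\frac{4\kappa\eta}\gamma\Big)^\beta .$$
Choose the largest $\eta\in\{1,\frac12,\frac14,\dots\}$ such that
$$NH\ell\le\eta/6\qquad\text{and}\qquad H\ell\le\varepsilon.\tag{E.1}$$
Since $N$ grows only logarithmically in $1/\eta$, such an $\eta$ exists and satisfies
$$\frac1\eta=\widetilde O\left(1+\frac\kappa\gamma\Big(\frac{\kappa dH}p\Big)^{1/\beta}+\kappa\Big(\frac H{\varepsilon\gamma^\beta}\Big)^{1/(1+\beta)}\right).\tag{E.2}$$
Finally, set
$$\iota=\frac\eta{12NH},\qquad R=HN+1,\qquad n=\Big\lceil\iota^{-2}\Big(1+\sqrt{2\log(4HR^2/\delta)}\Big)^2\Big\rceil.$$
Note that $\iota\le1/(4N)$ and $\iota\le p/2$.

For a probe at stage $h$, let $x(\cdot)$ be its weighted feature map from step 3. Let $\Lambda^\circ$ be the value of $\Lambda_h$ just before the probe was added. By construction, and because $\Lambda_h$ only increases,
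$$\|x(s)\|\le1,\qquad\|x(s)\|_{\Lambda_h^{-1}}\le\|x(s)\|_{(\Lambda^\circ)^{-1}}=\mathbb I\{w(s)>0\}.\tag{E.3}$$

**Lemma E.1.** Each stage receives at most $N$ probes. Hence the algorithm stops within $R$ rounds.

*Proof.* Adding a probe increases $\Lambda_h$ by a positive semidefinite matrix $S$. By (E.3) and the failed test, $\mathrm{tr}((\Lambda^\circ)^{-1}S)>p/2$. So $\det\Lambda_h$ grows by a factor of at least $1+p/2\ge e^{p/3}$.

After $j$ probes, we also have $\Lambda_h\preceq(\lambda+j)I$. Thus, with $D=3d/p$,
$$j\le D\log(1+j/\lambda)\le D\log(1+j)+D\log(1/\lambda).$$
Concavity gives $\log(1+j)\le\log(2D)+\frac{1+j}{2D}-1$. Substituting yields $j\le2D\log(2D/\lambda)=N$. ∎

Each round uses at most $2Rn$ episodes, so the total is $\widetilde O(H^4N^4/\eta^2)$. By (E.2), this is the bound stated in the theorem. Each stage of a stored policy is specified by one vector or one matrix, so the running time is polynomial as claimed.

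### E.2 Concentration

In every round, apply (A.3), conditionally on the past, to the following averages. Matrices carry the Frobenius norm.

1. For each probe in step 1, the averages of
$$\Lambda_h^{-1/2}xx^\top\Lambda_h^{-1/2}\qquad\text{and}\qquad Z=\Lambda_h^{-1/2}x\,w\,\big(G_h-Q_h^\star(s_h,a_h)\big),$$
where $x$ and $w$ are evaluated at $s_h$.
2. For each pair $(\pi,h)$ in step 2, the averages of $\mathbb I\{W_h(s_h)>1\}$ and of $\Lambda_h^{-1/2}xx^\top\Lambda_h^{-1/2}$. Here $x$ is the map that step 3 would define for this pair.

Each policy and each function is fixed before the relevant episodes are drawn. By (E.3), we have $\|Z\|\le2H$, and the other quantities have norm at most $1$. There are at most $4HR^2$ averages in total.

So, with probability at least $1-\delta$, each average of $Z$ is within $2H\iota$ of its mean, and every other average is within $\iota$ of its mean. We work on this event and consider the final round. All its tests pass, so
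$$\mathbb P^\pi(W_h(s_h)>1)\le p\qquad\text{for all }\pi\in\Pi\text{ and all }h.\tag{E.4}$$

### E.3 From Parameter Error to Policy Loss

**Lemma E.2.** Suppose that $\|\hat\theta_h-\theta_h\|_{\Lambda_h}\le\eta$, and that $\pi\in\Pi$ uses $\hat\pi_h$ at stage $h$. Then $\mathbb E^\pi\Delta_h(s_h,a_h)\le\ell$.

*Proof.* Let $f$ be the envelope of $v=\hat\theta_h-\theta_h$, and take all norms under $\mathbb P^\pi$. Cauchy–Schwarz gives $f\le\eta W_h(s_h)$. By Hölder's inequality, (E.4) and Assumption 4,
$$\|f\|_1\le\eta+\|f\|_q\,p^{1-1/q}\le\eta+\tfrac12\|f\|_1.$$
Hence $\|f\|_1\le2\eta$ and $\|f\|_q\le2\kappa\eta$.

Write $\Delta=\Delta_h(s_h,a_h)$. Since $a_h$ is greedy for $\hat\theta_h$, we have $\Delta\le2f$. So $\|\Delta\|_q\le E$, where $E=4\kappa\eta$. For any $t>0$, splitting on $\{\Delta\le t\}$ and using Assumption 3 gives
$$\mathbb E^\pi\Delta\le t\,(t/\gamma)^\alpha+E^q\,t^{1-q}.$$
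At $t=E^{q/(q+\alpha)}\gamma^{\alpha/(q+\alpha)}$, both terms equal $E(E/\gamma)^\beta$. Their sum is $\ell$. ∎

### E.4 From Policy Loss to Parameter Error

**Lemma E.3.** If $\|\hat\theta_j-\theta_j\|_{\Lambda_j}\le\eta$ for all $j>h$, then $\|\hat\theta_h-\theta_h\|_{\Lambda_h}\le\eta$.

*Proof.* Let $\hat\Lambda$ be the regularized design matrix of the stage-$h$ regression. Both $\hat\Lambda$ and $\Lambda_h$ equal $\lambda I$ plus one empirical average of $xx^\top$ for each probe.

For a given probe, the two averages have the same mean. In the semidefinite order, the average used in $\hat\Lambda$ is within $\iota\Lambda_h$ of that mean, and the one used in $\Lambda_h$ is within $\iota\Lambda^\circ\preceq\iota\Lambda_h$ of it. Hence
$$\hat\Lambda\succeq(1-2N\iota)\Lambda_h\succeq\tfrac12\Lambda_h.$$

Let $\bar Z$ be the empirical average of $Z$ for a probe. The normal equations read
$$\hat\Lambda(\hat\theta_h-\theta_h)=-\lambda\theta_h+\Lambda_h^{1/2}\sum_{\text{probes}}\bar Z.$$
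Since $\|\Lambda_h^{1/2}\hat\Lambda^{-1}\Lambda_h^{1/2}\|_{\rm op}\le2$ and $\Lambda_h\succeq\lambda I$,
$$\|\hat\theta_h-\theta_h\|_{\Lambda_h}\le2\Big(\sqrt\lambda B+\sum_{\text{probes}}\big(\|\mathbb EZ\|+2H\iota\big)\Big).\tag{E.5}$$

Fix a probe, and let $\pi\in\Pi$ be the policy played for it in step 1. Given $(s_h,a_h)$, the return $G_h$ has mean $Q_h^{\hat\pi}(s_h,a_h)\le Q_h^\star(s_h,a_h)$. By (E.3), the bound $w\le1$, and (A.1),
$$\|\mathbb EZ\|\le\mathbb E^\pi\big[(Q_h^\star-Q_h^{\hat\pi})(s_h,a_h)\big]=\sum_{j>h}\mathbb E^\pi\Delta_j(s_j,a_j)\le H\ell.$$
The last step is Lemma E.2, which applies because $\pi$ follows $\hat\pi$ after stage $h$.

The right side of (E.5) is therefore at most $2(\sqrt\lambda B+NH\ell+2NH\iota)$. By (E.1) and the choices of $\lambda$ and $\iota$, each of the three terms in parentheses is at most $\eta/6$. ∎

*Proof of Theorem 2.* The hypothesis of Lemma E.3 is empty for $h=H$. Backward induction therefore gives $\|\hat\theta_h-\theta_h\|_{\Lambda_h}\le\eta$ at every stage. Since $\hat\pi\in\Pi$, Lemma E.2 together with (A.1) and (E.1) gives
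$$J^\star-J(\hat\pi)\le H\ell\le\varepsilon.$$
The episode count and the running time were bounded in Section E.1. ∎
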